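\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\cost}{cost}

\title{A Simpler Analysis of \textsc{FastKMeans++}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textsc{FastKMeans++} runs $k$-means++ seeding and then local search on a random projection of the input. Liang, Sarkhel, Song, Yin, Yin and Zhuo showed that, for $n$ points in $\R^d$, it gives a constant approximation in expectation in $\widetilde{O}(nd+nk^2)$ time. We give a short proof of this theorem. Earlier analyses of the local search single out good clusters, find a core in each, and bound the probability of sampling from a core. We instead multiply two pointwise inequalities and sum over the points. This gives a linear recurrence for the expected cost that holds for every set of centers. Our expectation also covers the event that the projection fails to preserve distances.
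\end{abstract}

\section{Introduction}

The $k$-means problem asks for $k$ centers that minimize the total squared distance from $n$ given points of $\R^d$ to their nearest centers. The standard way to initialize the centers is $k$-means++ \cite{av07}, whose expected cost is within a factor $O(\log k)$ of the optimum.

Lattanzi and Sohler \cite{ls19} reduced this factor to a constant by appending $O(k\log\log k)$ rounds of \textsc{LocalSearch++}. A round samples a point with probability proportional to its cost and makes the best improving swap of that point with a center. Liang et al.\ \cite{lss+22} run the same procedure on a Johnson--Lindenstrauss (JL) sketch \cite{jl84}, which lowers the running time from $\widetilde O(ndk^2)$ to $\widetilde O(nd+nk^2)$. Most of their proof is spent on the progress made in one round. That is the part we simplify.

\subsection{Our Results}

We reprove the main theorem of \cite{lss+22}.

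\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
With $O(k\log\log k)$ rounds of local search, \textsc{FastKMeans++} takes $\widetilde O(n(d+k^2))$ time and $\widetilde O(n(d+k))$ space. It outputs $k$ centers whose expected cost is at most a constant times the optimum.
\end{theorem}

The idea is as follows. Let $\Phi$ be the current cost. Let $a(p)^2$ be the cost of a point $p$, and let $g(p)\ge0$ be the improvement made when $p$ is sampled. The expected improvement is $\sum_p a(p)^2g(p)/\Phi$. The point is that \emph{one quantity bounds both factors from below}. The usual test swaps yield numbers $u(p)$ such that
\[
2a(p)^2\ge u(p),\qquad g(p)\ge n_i\,u(p),\qquad \sum_p u(p)\ge \Phi/2-15\OPT,
\]
where $n_i$ is the size of the optimal cluster containing $p$. Multiplying the first two bounds and completing a square shows that the expected improvement is at least $(\Phi-60\OPT)/(8k)$. The theorem follows by iterating this inequality.

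The only clustering result that we quote is the $O(\log k)$ bound of \cite{av07}. The proofs in \cite{ls19,lss+22,bclp23} quote it for the same purpose.

\section{Related Work}

\paragraph{Clustering by Local Search}
The proof in \cite{lss+22} follows \cite{ls19}. It splits into two cases, each with its own notion of a good cluster. In each case it shows that the good clusters carry much of the cost, and that much of that cost lies near their means. A round therefore succeeds with constant probability as long as the cost is high. A dominating random process then turns this into a bound in expectation. Choo et al.\ \cite{cgpr20} refine this scheme to show that $O(k)$ rounds suffice. That is a stronger statement with a longer proof, and we do not reprove it.

The closest work, and the simplest earlier analysis that we know, is that of Beretta, Cohen-Addad, Lattanzi and Parotsidis \cite{bclp23}. It treats multiple swaps, and for single swaps it obtains a ratio of about $26.64$ with constant probability. It avoids the two cases. It still discards cheap clusters, proves a sampling lemma for cluster cores, classifies swaps as good or bad, bounds the weight of the bad ones by contradiction, and applies concentration to the number of successful rounds. Our Lemma~\ref{lem:drift} replaces all five of these steps.

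The test swaps and the reassignment bound in Lemma~\ref{lem:swaps} are not new. They come from \cite{agk+04,kmn+04,gt08}, and appear in nearly this form in \cite[Lemmas 8 and 9]{bclp23}. Bounding a sum of squared cluster costs from below by convexity is familiar from \cite{av07}. A linear recurrence for the expected cost was used in \cite{bmv+12}, for an algorithm that only adds centers. Our contribution is the pointwise product bound that gives such a recurrence for swaps.

\paragraph{Sketching for Clustering}
It is folklore that a map preserving pairwise distances also preserves the cost of every partition; see \cite{cem+15}. We use this once, at the end, so the analysis of a round never deals with approximate distances. The proof in \cite{lss+22} does not bound the contribution to the expectation of the event that the sketch fails. A moment bound, Lemma~\ref{lem:distortion}, takes care of it here.

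\paragraph{Roadmap}
Section~\ref{sec:prelim} fixes notation and recalls two facts. Section~\ref{sec:data} describes the sketch. Section~\ref{sec:main} states the algorithm and the theorem, and Section~\ref{sec:time} bounds time and space. Section~\ref{sec:concl} concludes. The approximation guarantee is proved in Appendix~\ref{sec:correct}.

\section{Preliminary}\label{sec:prelim}

\subsection{Notation}

We write $[k]=\{1,\dots,k\}$ and $z_+=\max\{z,0\}$, and $\|\cdot\|$ is the Euclidean norm. The input $P\subset\R^d$ has $n$ points, and $1\le k<n$, since otherwise $P$ itself is optimal. Inside $O(\cdot)$, the factor $\log\log k$ is read as at least $1$. The notation $\widetilde O$ hides logarithmic factors. Arithmetic operations and draws of random numbers take unit time.

\subsection{Related Definitions}

\begin{definition}[Cost and mean]
For finite nonempty sets $A$ and $C$ in a Euclidean space, let
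\[
\cost(A,C)=\sum_{x\in A}\min_{c\in C}\|x-c\|^2,\qquad
\OPT(A)=\min_{|C|=k}\cost(A,C),\qquad
\mu(A)=\frac1{|A|}\sum_{x\in A}x.
\]
A \emph{$D^2$-sample} from $(A,C)$ equals $p\in A$ with probability $\cost(\{p\},C)/\cost(A,C)$.
\end{definition}

\subsection{Useful Lemmas}

\begin{lemma}[Folklore]\label{lem:mean}
For every finite nonempty set $A$ and every point $c$,
\begin{align}
\cost(A,\{c\})&=\cost(A,\{\mu(A)\})+|A|\cdot\|c-\mu(A)\|^2,\label{eq:mean}\\
\cost(A,\{\mu(A)\})&=\frac1{2|A|}\sum_{x,y\in A}\|x-y\|^2.\label{eq:pairs}
\end{align}
\end{lemma}
\begin{proof}
Expand $\|(x-\mu(A))+(\mu(A)-c)\|^2$ and sum over $x\in A$. The cross terms cancel, which gives \eqref{eq:mean}. Summing \eqref{eq:mean} over $c\in A$ gives \eqref{eq:pairs}.
\end{proof}

Thus $\OPT(P)$ is the minimum of $\sum_i\cost(A_i,\{\mu(A_i)\})$ over partitions of $P$ into $k$ nonempty sets $A_1,\dots,A_k$.

\begin{lemma}[Arthur and Vassilvitskii \cite{av07}]\label{lem:av}
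Let $Q$ be a finite set of at least $k$ points in a Euclidean space. Start with $C$ consisting of one uniformly random point of $Q$, and $k-1$ times add to $C$ a $D^2$-sample from $(Q,C)$. Then $\E[\cost(Q,C)]\le(8\ln k+16)\OPT(Q)$.
\end{lemma}

\section{Data Structure}\label{sec:data}

The only structure we need is the array of sketched points. Given $\epsilon,\delta\in(0,0.1)$, set
\[
q=\lceil\epsilon^{-2}\ln(n/\delta)\rceil,\qquad m=4q.
\]
The \emph{Gaussian sketch} is the matrix $\Pi\in\R^{m\times d}$ with independent $N(0,1/m)$ entries.

\begin{definition}[Distortion]
The distortion of a linear map $\Pi$ that is injective on $P$ is the least $W\ge1$ such that
\[
W^{-1}\|x-y\|^2\le\|\Pi x-\Pi y\|^2\le W\|x-y\|^2\qquad\text{for all }x,y\in P.
\]
\end{definition}

\begin{lemma}[Expected distortion]\label{lem:distortion}
The Gaussian sketch is almost surely injective on $P$, and $\E[W^2]\le5$.
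\end{lemma}
\begin{proof}
For $x\ne y$, the ratio $X=\|\Pi x-\Pi y\|^2/\|x-y\|^2$ has the law of $\chi^2_m/m$. So $X>0$ almost surely, and the chi-square moments are
\[
\E[X^q]=\prod_{j=0}^{q-1}\Big(1+\frac{2j}m\Big)\le2^q,\qquad
\E[X^{-q}]=\prod_{j=1}^{q}\Big(1-\frac{2j}m\Big)^{-1}\le2^q.
\]
Since $W^q$ is at most the sum of $X^q+X^{-q}$ over the $\binom n2$ pairs, $\E[W^q]\le n^22^q$. Jensen's inequality and $q\ge100\ln n$ give $\E[W^2]\le(n^22^q)^{2/q}\le4e^{0.04}\le5$.
\end{proof}

\section{Main Result}\label{sec:main}

\begin{algorithm}[!ht]
\caption{\textsc{FastKMeans++} \cite{lss+22}}\label{alg:main}
\begin{algorithmic}[1]
\State Draw the sketch $\Pi$ and set $Q\gets\Pi P$
\State $C\gets\{\text{a uniformly random point of }Q\}$
\For{$j=2,\dots,k$}\Comment{$k$-means++ seeding}
  \State Add to $C$ a $D^2$-sample from $(Q,C)$
\EndFor
\For{$j=1,\dots,Z$}\Comment{\textsc{LocalSearch++}}
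  \State Draw a $D^2$-sample $p$ from $(Q,C)$
  \State Among the sets $(C\setminus\{c\})\cup\{p\}$ with $c\in C$, let $S$ minimize $\cost(Q,S)$
  \State \textbf{if} $\cost(Q,S)<\cost(Q,C)$ \textbf{then} $C\gets S$
\EndFor
\State \Return the set $C_{\rm out}$ of the $k$ input points whose sketches form $C$
\end{algorithmic}
\end{algorithm}

We make two details explicit. First, \cite{lss+22} does not name the distribution of its JL matrix. We take it to be Gaussian, and cover all other choices in the last part of the theorem; see also Remark~\ref{rem:signs}. Second, a sample that gives no improving swap is discarded, as in \cite{ls19}. Read literally, the pseudocode of \cite{lss+22} would keep it as an extra center.

\begin{theorem}[Main theorem of \cite{lss+22}, with explicit constants]\label{thm:main}
Let $\epsilon,\delta\in(0,0.1)$ and $Z=\lceil8k\ln(8\ln k+16)\rceil=O(k\log\log k)$. With the Gaussian sketch, Algorithm~\ref{alg:main} takes
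\[
O\big(\epsilon^{-2}n(d+k^2\log\log k)\log(n/\delta)\big)
\]
time and $O(n(d+k+\epsilon^{-2}\log(n/\delta)))$ space. Over all of its random choices,
\[
\E[\cost(P,C_{\rm out})]\le305\OPT(P).
\]
Moreover, for any fixed sketch $\Pi$ of distortion $W$, the expected cost is at most $61W^2\OPT(P)$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:time} gives the time and space bounds, and Lemma~\ref{lem:correct} gives the two cost bounds.
\end{proof}

In particular, consider any JL distribution that preserves all squared distances in $P$ up to $1\pm\epsilon$ with probability $1-\delta$. Conditioned on that event, the expected ratio is at most $61/(1-\epsilon)^2<76$.

\section{Running Time and Space}\label{sec:time}

\begin{lemma}[Time and space part of Theorem~\ref{thm:main}]\label{lem:time}
Algorithm~\ref{alg:main} runs in $O(nmd+(k+Z)nkm)$ time and $O(n(d+m+k))$ space, where $m=O(\epsilon^{-2}\log(n/\delta))$.
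\end{lemma}
\begin{proof}
Generate $\Pi$ one row at a time, apply the row to all points, and discard it. This computes $Q$ in $O(nmd)$ time and $O(n(d+m))$ space.

In each of the at most $k+Z$ rounds, compute the squared distances from all points to $C$, sample $p$, and compute the squared distances to $p$. This takes $O(nkm)$ time and $O(nk)$ space. In a local search round, also record for each point its two nearest members of $C\cup\{p\}$. Deleting one center leaves at least one of the two, so each of the $k$ swaps can be evaluated in $O(n)$ time.
\end{proof}

The search-tree implementation of \cite{lss+22} meets the same bounds. It stores a tree of $O(k)$ distances for each point. A round makes $O(k)$ passes over the points, each in $O(n(m+\log k))=O(nm)$ time.

\section{Conclusion}\label{sec:concl}

The constant approximation of \textsc{FastKMeans++} rests on one inequality: in expectation, a round of local search removes at least a $1/(8k)$ fraction of the cost in excess of $60\OPT$. Its proof never has to decide which samples are good, because the chance of sampling a point and the gain from it share a lower bound. It would be interesting to find an equally direct proof of the $O(k)$ bound on the number of rounds in \cite{cgpr20}.

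\appendix
\section*{Appendix}

\paragraph{Roadmap}
Section~\ref{sec:swaps} bounds the gain from each possible sample. Section~\ref{sec:drift} averages these bounds. Section~\ref{sec:final} iterates the result and returns to the original space. Appendix~\ref{sec:remarks} contains two remarks that the proof does not use.

\section{Correctness}\label{sec:correct}

Fix a set $Q$ of more than $k$ points in a Euclidean space, and any $k$ centers $C\subset Q$. Write $\Phi=\cost(Q,C)>0$ and $\OPT=\OPT(Q)$. Let $A_1,\dots,A_k$ be an optimal partition of $Q$, with sizes $n_i\ge1$ and means $o_i$. For $x\in A_i$, put
\[
a(x)=\min_{c\in C}\|x-c\|,\qquad r(x)=\|x-o_i\|,
\]
so that $\sum_xa(x)^2=\Phi$ and $\sum_xr(x)^2=\OPT$. A round that samples $p$ lowers the cost by
\[
g(p)=\max_{c\in C}\big(\Phi-\cost(Q,(C\setminus\{c\})\cup\{p\})\big)_+.
\]

\subsection{Capture and Reassign}\label{sec:swaps}

In the next lemma, $n_iw_i$ is a lower bound on the gain from swapping in the mean $o_i$ itself.

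\begin{lemma}[Test swaps]\label{lem:swaps}
There are real numbers $w_1,\dots,w_k$ such that
\begin{enumerate}
\item[(i)] $w_i\le(a(p)+r(p))^2$ for all $i\in[k]$ and $p\in A_i$;
\item[(ii)] $g(p)\ge n_i(w_i-r(p)^2)$ for all $i\in[k]$ and $p\in A_i$;
\item[(iii)] $\sum_in_iw_i\ge\Phi/2-13\OPT$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $c_i\in C$ be a center nearest to $o_i$. By the triangle inequality,
\begin{equation}\label{eq:triangle}
\|o_i-c_i\|\le a(x)+r(x)\qquad\text{for all }x\in A_i.
\end{equation}

We choose $s_1,\dots,s_k\in C$ so that $s_i\ne c_j$ for all $j\ne i$, and no center is chosen more than twice. If $c_i$ occurs just once in the list $c_1,\dots,c_k$, take $s_i=c_i$. The list has length $|C|$, so each center that occurs $\ell\ge2$ times accounts for $\ell-1\ge\ell/2$ centers that are absent from it. Hence the remaining indices can be assigned to absent centers, at most two to each.

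Assign every point to a nearest center in $C$, and let $B_i$ be the set of points assigned to $s_i$. For $x\in A_j$, let $h(x)=\|x-c_j\|^2-a(x)^2\ge0$ be the price of reassigning $x$ to $c_j$. Write $h(S)=\sum_{x\in S}h(x)$, and define $w_i$ by
\[
n_iw_i=\cost(A_i,C)-\cost(A_i,\{o_i\})-h(B_i).
\]

(i) By \eqref{eq:mean}, $n_iw_i\le\cost(A_i,\{c_i\})-\cost(A_i,\{o_i\})=n_i\|o_i-c_i\|^2$. Now apply \eqref{eq:triangle}.

(ii) Replace $s_i$ by $p$. Send all of $A_i$ to $p$. For $j\ne i$, send $B_i\cap A_j$ to $c_j$, which is still a center. Leave all other points where they are. Then, by $h\ge0$ and \eqref{eq:mean},
\[
g(p)\ge\cost(A_i,C)-\cost(A_i,\{p\})-h(B_i)=n_i(w_i-r(p)^2).
\]

(iii) By \eqref{eq:mean}, \eqref{eq:triangle} and the inequality $(a+r)^2\le\frac54a^2+5r^2$,
\[
\Phi+h(Q)=\sum_i\cost(A_i,\{c_i\})\le\OPT+\sum_{x\in Q}(a(x)+r(x))^2\le\tfrac54\Phi+6\OPT.
\]
Every point lies in at most two of the sets $B_i$. Therefore
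\[
\sum_in_iw_i\ge\Phi-\OPT-2h(Q)\ge\Phi/2-13\OPT.\qedhere
\]
\end{proof}

\subsection{Cost Reduction}\label{sec:drift}

\begin{lemma}[One round]\label{lem:drift}
The cost $\Phi'$ after one round of \textsc{LocalSearch++} from $C$ satisfies
\[
\E[\Phi']-60\OPT\le\Big(1-\frac1{8k}\Big)(\Phi-60\OPT).
\]
\end{lemma}

\begin{proof}
For $p\in A_i$, set $u(p)=w_i-2r(p)^2$. Since $(a+r)^2\le2a^2+2r^2$, the three parts of Lemma~\ref{lem:swaps} give
\[
2a(p)^2\ge u(p),\qquad g(p)\ge n_iu(p),\qquad\sum_{p\in Q}u(p)\ge\Phi/2-15\OPT.
\]
Let $t=\Phi/(2k)$. Both $a(p)^2$ and $g(p)$ are nonnegative, so
\[
2a(p)^2g(p)\ \ge\ n_i\,u(p)_+^2\ \ge\ 2t\,u(p)-\frac{t^2}{n_i},
\]
where the second step uses $(n_iu(p)_+-t)^2\ge0$ and $u(p)_+\ge u(p)$. Sum over $p\in Q$. The terms $t^2/n_i$ add up to $t^2$ on each of the $k$ clusters, and $p$ is sampled with probability $a(p)^2/\Phi$. Hence
\[
2\Phi\cdot\E[\Phi-\Phi']\ \ge\ 2t\Big(\frac\Phi2-15\OPT\Big)-kt^2\ =\ \frac{\Phi}{4k}(\Phi-60\OPT).
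\]
Dividing by $2\Phi$ and rearranging proves the lemma.
\end{proof}

\subsection{Correctness of \textsc{FastKMeans++}}\label{sec:final}

\begin{lemma}[Correctness part of Theorem~\ref{thm:main}]\label{lem:correct}
Let $Z\ge8k\ln(8\ln k+16)$. For a fixed sketch of distortion $W$, we have $\E[\cost(P,C_{\rm out})]\le61W^2\OPT(P)$. For the Gaussian sketch, we have $\E[\cost(P,C_{\rm out})]\le305\OPT(P)$.
\end{lemma}

\begin{proof}
Fix $\Pi$, and let $\Phi_j$ be the cost on $Q=\Pi P$ after $j$ rounds of local search. Lemma~\ref{lem:drift} holds for every set of $k$ centers in $Q$, so we may apply it $Z$ times. Together with Lemma~\ref{lem:av}, this gives
\[
\E[\Phi_Z]\le60\OPT(Q)+e^{-Z/(8k)}\,\E[\Phi_0]\le61\OPT(Q).
\]
The output centers are input points, so $\cost(P,C_{\rm out})\le W\Phi_Z$. Applying \eqref{eq:pairs} to an optimal partition of $P$ and to its image gives $\OPT(Q)\le W\OPT(P)$. These three inequalities prove the first bound. Averaging it over $\Pi$ with Lemma~\ref{lem:distortion} proves the second.
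\end{proof}

\section{More Remarks}\label{sec:remarks}

\begin{remark}[The constant]
We chose $60$ to keep the arithmetic simple. Using $(a+r)^2\le\frac65a^2+6r^2$ in Lemma~\ref{lem:swaps}(iii) gives $\sum_in_iw_i\ge\frac35\Phi-15\OPT$. For $\theta>0$, take $u(p)=w_i-(1+\theta)r(p)^2\le(1+1/\theta)a(p)^2$ and $t=\theta\Phi/k$ in Lemma~\ref{lem:drift}. The same lines then give
\[
\E[\Phi-\Phi']\ge\frac{2\theta^2}{(1+\theta)k}\Big(\Big(\frac35-\frac\theta2\Big)\Phi-(16+\theta)\OPT\Big).
\]
With $\theta=0.01$, this replaces $60$ by $27$ at the price of a constant factor in $Z$. That is close to the ratio of \cite{bclp23}.
\end{remark}

\begin{remark}[The choice of sketch]\label{rem:signs}
The unconditional bound does not hold for every JL distribution. Let $\Pi$ have independent uniform $\pm1/\sqrt m$ entries, and let $k=2$ and $P=\{(0,0),(1,0),(M,M)\}$. With probability $2^{-m}$, the first and third points have the same sketch. In that case the seeding picks $(0,0)$ and then $(1,0)$ with probability $1/3$. The sketched cost is then zero, so no swap can improve it. The true cost is at least $M^2$, while $\OPT(P)\le1/2$. The expected ratio is thus unbounded as $M\to\infty$. For such sketches one must condition on success, as we did after Theorem~\ref{thm:main}.
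\end{remark}

\end{document}
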